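# DIMENSION THRESHOLDS FOR CAPABILITY DISCOVERY FROM DENSE RANDOM SKETCHES UNDER ARBITRARY DECODING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A coordinator searches $K$ groups for one in which a $\beta$ fraction of the members carry one of $A$ qualifying labels, out of $M$ possible labels. Each group publishes the sum of its members' random $d$-dimensional codewords. Recent work shows that dimension of order $D=A\beta^{-2}\log K$ suffices, and proves a lower bound only when each summary is replaced by one noisy inner product. We keep the summaries and allow any decoder, which sees the codebook and every coordinate up to a very small Gaussian read noise. For fixed confidence, small $\beta$, $K\le M$ and $A/\beta\le M^{1/100}$, the threshold dimension is $\Theta(\min\{D,\sqrt{D\log M}\})$. We also find the leading constant when $A$ is fixed, $\beta\to0$ and $\log d=o(\log M)$. For the original torus codewords with $\log M=o(D)$, the threshold is $\frac12\sqrt{D\log M}$. For Gaussian codewords with $\log M=O(D)$, it solves $d=D\tanh(\frac{\log M}{4d})$. In the same regimes, $\tanh(\frac{\log M}{4d})$ is asymptotically the exact minimax squared error for recovering a vector of the unit $\ell_1$ ball from its sketch.

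## 1 INTRODUCTION

A registry of agents or web services can be too large to inspect member by member. Anonymous (2027), which we call the source paper, proposes that every group publish a sum of random codewords, one per member. Its SIEVE algorithm correlates each sum with the codewords of the qualifying labels and queries the groups that score well. The other members' codewords act as noise, and overcoming that noise takes dimension of order $D=A\beta^{-2}\log K$.

The source paper's lower bound assumes that this noise cannot be removed. Its Remark 4 observes that a coordinator who decodes the exact sums solves its hard instance in dimension one. This leaves open how much dimension these summaries need at finite precision, when the coordinator may identify the background labels and subtract them.

In this paper, we determine how much of the background can be subtracted. Naming a label costs $\log M$ nats, so it pays only if it shrinks the remaining energy by a factor of about $e^{-(\log M)/d}$. The hardest group has geometrically decaying label frequencies, chosen so that no label quite pays. Its energy is $\tanh(\frac{\log M}{4d})$, and this quantity sets the threshold. Our contributions, all for $K\le M$ and fixed confidence, are as follows:

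- **The threshold for arbitrary decoders.** Dimension of order $\min\{D,\sqrt{D\log M}\}$ gives discovery in $O(1/\beta)$ queries. Below a constant multiple of it, every coordinator needs $\Omega(K^{1/3})$ queries. The lower bound assumes small $\beta$ and $A/\beta\le M^{1/100}$, and holds for read noise as small as $\exp(-M^{1/100})$ (Thm. 1).
- **The leading constant and the exponent below it.** Let $A$ be fixed, $\beta\to0$ and $\log d\ll\log M\ll d$. The threshold is then $\frac12\sqrt{D\log M}$. At a fraction $\alpha<1$ of it, the best coordinator contacts $K^{1-\alpha^2+o(1)}$ groups. For Gaussian codewords we also cover $\log M\asymp d$ (Thm. 2).
- **An exact minimax law for compressed sensing.** In these regimes, the best possible worst-case squared error on the $\ell_1$ ball is $(1+o(1))\tanh(\frac{\log M}{4d})$ (Thm. 3).

Sec. 2 reviews earlier work, Secs. 3–5 give the model, algorithm and theorems, and the Appendix completes the proofs.

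## 2 RELATED WORK

Sums of random codewords are the basic memory of vector-symbolic architectures. Clarkson et al. (2026) bound their capacity, and Kleyko et al. (2023) study decoders that cancel interference. Count-min sketches (Cormode & Muthukrishnan, 2005) use a hashed codebook instead, and handle $A=1$ with $O(\beta^{-1}\log K)$ counters.

Recovery on the $\ell_1$ ball from $m$ real measurements has squared error of order $\log(M/m)/m$ (Kashin, 1977; Garnaev & Gluskin, 1984). Donoho et al. (2011) find the constant for the Lasso with Gaussian measurements, $2\log(M/m)/m$, when $m/M\to0$ slowly. Heinrich (1992) follows nonlinear recovery with a linear correction; see also Kunsch et al. (2024). Our coarse estimator applies this idea to a set of labels. It is a form of debiasing (Zhang & Zhang, 2014). Our sharp estimator adds a complexity penalty (Barron & Cover, 1991) and cross-fitting (Chernozhukov et al., 2018).

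The closest lower bound is that of Reeves et al. (2019). For sufficiently sparse vectors with equal weights, they find when noisy Gaussian measurements cannot be told from pure noise. Their threshold vanishes with the noise level. We avoid this by using geometric weights, which appear in sparse superposition codes (Joseph & Barron, 2014) and in streaming lower bounds (Jowhari et al., 2011). We apply soft covering (Wyner, 1975; Han & Verdú, 1993) to one weight at a time.

**Positioning of Our Work:** The upper bound of Thm. 1 uses known methods. The new results are the matching lower bound against all decoders and both directions of Thms. 2 and 3.

## 3 PROBLEM FORMULATION

We use the source paper's model without drift. There are $K$ strata and a label set $\Sigma$ of size $M$. Stratum $c$ has label distribution $p_c$ and holds a share $\pi_c$ of all entities. Stratum sizes are unrestricted. For each quality level $x\in\{0,1/L,\dots,1\}$, a task specifies the set $\Sigma_x$ of feasible labels of quality at least $x$, with $|\Sigma_x|\le A$. The qualified portion of stratum $c$ is $T_c(x)=p_c(\Sigma_x)$.

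### 3.1 Strata Access and Summaries

A query to a stratum reveals a uniformly random member not revealed before. The coordinator *contacts* a stratum when it queries it or outputs one of its members.

The codebook $\Phi\in\mathbb C^{d\times M}$ has columns $t_\sigma$ and i.i.d. entries, independent of the population and the task. In the *torus* codebook of the source paper, entries are uniform on the unit circle. In the *Gaussian* codebook they are standard complex Gaussian, with density $\phi(y)=e^{-|y|^2}/\pi$.

**Assumption 1** (Finite precision). The coordinator knows $\Phi$, the stratum sizes, and
$$Y_c=\Phi p_c+sZ_c\qquad(c\le K),$$
where $s>0$ and the $Z_c$ are independent standard complex Gaussian vectors.

Some limit on precision is needed, since distinct histograms almost surely have distinct exact sums even at $d=1$. The readout noise in the source paper's lower bound corresponds to $s=1$.

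### 3.2 Success Criteria

Let $x_q^{(\beta)}$ be the highest level with $\sum_c\pi_cT_c(x)\mathbf 1\{T_c(x)\ge\beta\}\ge q$. A coordinator is *successful* if, for every population, task and $q>0$ for which this level exists, it returns a feasible entity of quality at least $x_q^{(\beta)}$ with probability at least $1-\delta$.

Let $x^\star\ge x_q^{(\beta)}$ be the highest level at which some stratum $c^\star$ has $T_{c^\star}(x^\star)\ge\beta$. Our algorithm reaches $x^\star$. Our lower bounds use $q=\beta/K$.

Throughout, $L$ and $\delta\in(0,1)$ are fixed, $\beta$ is rational, and
$$D=\frac{A\log K}{\beta^2},\qquad \kappa=\frac{\log M}{d},\qquad \omega=\tanh\frac\kappa4,\qquad I=\frac{d\beta^2}{A\omega}.$$

**Definition 1** (Sharp regime). A sequence of parameters is in the sharp regime if $M\to\infty$, $\log d=o(\log M)$, $s\le1/d$, $\log(1/s)\le M^{o(1)}$, and either the codebook is torus with $\kappa\to0$, or it is Gaussian with $\kappa$ bounded.

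In this regime $\omega\asymp\kappa$ and $1/d=o(\omega)$.

## 4 CANCELLATION AND VERIFICATION ALGORITHM

The algorithm CANCEL estimates each stratum's composition, subtracts it, and applies the probe $P_x=\sum_{\sigma\in\Sigma_x}t_\sigma$ to what remains. It uses two estimators.

**The coarse estimator.** Take two disjoint blocks of $m=\lfloor d/2\rfloor$ rows. If $\kappa\ge1$, set $\tilde p_c=0$. Otherwise let $\tilde p_c$ minimize $\|\mathrm{Re}(Y_c-\Phi z)\|_2$ on the first block over probability vectors $z$. On the second block, compute
$$\tilde T_c(x)=\tilde p_c(\Sigma_x)+\tfrac1m\mathrm{Re}\langle P_x,Y_c-\Phi\tilde p_c\rangle .$$

**Lemma 1.** *There is an absolute constant $C$ such that, if $K\le M$, $d\ge C\log K$ and $s\le1/d$, then with probability $1-O(1/K)$,*
$$\max_{c,x}|\tilde T_c(x)-T_c(x)|\le C\sqrt{A\min\{1,\kappa\}\log K/d}.$$

**The fine estimator** relies on a better decoder. Write $\|y\|_{\rm av}^2$ for the mean of $|y_j|^2$ over the rows in use.

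**Lemma 2.** *In the sharp regime, fix a small $\epsilon>0$ and take $m\ge(1-2\epsilon)d$ rows of $\Phi$. There is a decoder with the following property. For every fixed real $p$ with $\|p\|_1\le1$ and every fixed $\xi$ with $\|\xi\|_{\rm av}^2\le\epsilon^4\omega$, it maps $(\Phi,\Phi p+\xi)$ to a real vector $\hat p$ with*
$$\|\hat p-p\|_2^2\le(1+C\epsilon)\,\omega,$$
*except with probability $e^{-\Omega(d)}$, uniformly in $p$ and $\xi$. Here $C$ is absolute. The same holds if columns known to lie outside the support of $p$ are deleted.*

Take $1/\epsilon$ to be an integer and split the rows into $1/\epsilon$ nearly equal folds. For a pair $(c,x)$, form $Y'=Y_c+\frac12\epsilon^2\sqrt\omega\,Z'$ with fresh standard Gaussian noise $Z'$. For each fold $f$, run the decoder on $Y'$, using only the rows outside $f$ and the columns outside $\Sigma_x$. Call the result $\hat p_f$, and set
$$\hat T_c(x)=\frac1d\sum_f\sum_{j\in f}\mathrm{Re}\big[\overline{(P_x)_j}\,(Y_c-\Phi\hat p_f)_j\big].$$
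The folds let almost every row serve both decoding and testing. The added noise limits the effect of a few qualified members on the decoder.

**Algorithm 1** CANCEL$(\gamma,B)$

1. **Estimate:** compute $\tilde T_c(x)$ for all pairs. In sharp mode, also compute $\hat T_c(x)$.
2. **Eliminate:** in basic mode, accept $(c,x)$ if $\tilde T_c(x)\ge\beta/2$. In sharp mode, accept it if $\hat T_c(x)\ge(1-\epsilon)\beta$ or $\tilde T_c(x)\ge\beta+\eta$, where $\eta$ is the error bound of Lem. 1.
3. Keep the $B$ accepted pairs with the highest levels, or all of them if there are fewer.
4. **Verify:** query each kept stratum $\lceil\log(2/\delta)/(\gamma\beta)\rceil$ times, or until it is exhausted.
5. Return the best feasible entity seen.

**Lemma 3.** *Let $\gamma\le1$. Suppose $(c^\star,x^\star)$ is accepted and fewer than $B$ accepted pairs have $T_c(x)<\gamma\beta$. Then CANCEL returns a feasible entity of quality at least $x^\star$ with probability at least $1-\delta/2$.*

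*Proof.* Either $(c^\star,x^\star)$ is kept, or $B$ pairs of level at least $x^\star$ are kept. In both cases some kept pair has $x\ge x^\star$ and $T_c(x)\ge\gamma\beta$. All its queries miss with probability at most $\delta/2$. □

## 5 THEORETICAL GUARANTEES

**Theorem 1** (Decision-sufficient dimension). *There are positive constants $C_\star,c_\star,\beta_0,K_0$, depending only on $L$ and $\delta$, such that the following holds for both codebooks. Let $K_0\le K\le M$, $\beta\le\beta_0$ and $d_0=\min\{D,\sqrt{D\log M}\}$.*

*(a) If $d\ge C_\star d_0$ and $s\le1/d$, then CANCEL in basic mode is successful with $O(1/\beta)$ queries.*

*(b) If $d\le c_\star d_0$, $A/\beta\le M^{1/100}$ and $\exp(-M^{1/100})\le s\le1$, then every successful coordinator makes at least $c_\star K^{1/3}$ queries in expectation on some instance.*

*Proof.* For (a), we have $d_0\ge\log K$ and $d/\min\{1,\kappa\}=\max\{d,d^2/\log M\}\ge C_\star D$. For large $C_\star$, Lem. 1 therefore gives error at most $\beta/4$ with probability at least $1-\delta/2$. Apply Lem. 3 with $\gamma=1/4$ and $B=1$. Part (b) is proved in App. A.7. □

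**Remark 1.** Under these hypotheses, a label set of size $K^{O(1)}$ has threshold $\Theta(\sqrt A\,\beta^{-1}\log K)$, compared with the source paper's $O(A\beta^{-2}\log K)$. The gain costs one convex program per stratum. When $\log M\ge D$, the source paper's dimension is optimal against every decoder, including its factor $A$. For $A=1$, part (b) also separates dense codebooks from count-min by a factor of order $\min\{1/\beta,\sqrt{\log M/\log K}\}$.

**Theorem 2** (Sharp threshold). *In the sharp regime, let $A$ be fixed, $\beta\to0$, $K\to\infty$, $K\le M$ and $I/\log K\to\iota\in(0,\infty)$.*

*(a) If $\iota>1$, then CANCEL in sharp mode, with suitable constants, is eventually successful with $O(1/\beta)$ queries.*

*(b) If $\iota<1$, the smallest worst-case expected number of strata contacted by a successful coordinator is $K^{1-\iota+o(1)}$.*

The upper bounds are proved in App. A.5 and the lower bound in App. A.7. The equation $I=\log K$ reads $d=D\tanh(\frac{\log M}{4d})$. When $\kappa\to0$, its solution is asymptotic to
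$$d^*=\frac{1}{2\beta}\sqrt{A\log K\log M},$$
and $d\sim\alpha d^*$ gives $\iota=\alpha^2$.

**Theorem 3** (Minimax recovery). *In the sharp regime, let $Y=\Phi p+sZ$. Then*
$$\inf_{\hat p}\ \sup_{p\in\mathbb R^M,\ \|p\|_1\le1}\mathbb E\|\hat p(\Phi,Y)-p\|_2^2=(1+o(1))\tanh\frac{\log M}{4d}.$$
*The same holds with the supremum restricted to probability vectors.*

*Proof.* For the upper bound, apply Lem. 2 and project onto the $\ell_1$ ball. The noise condition and the decoder fail with probability $e^{-\Omega(d)}=o(\omega)$, and the squared error never exceeds 4. Let $\epsilon\to0$. The lower bound is proved in App. A.7. □

**Remark 2.** A Gaussian codebook provides $m=2d$ real measurements. For $\kappa\to0$ the minimax error is thus $\log M/(2m)$ to leading order, one quarter of the Lasso formula of Donoho et al. (2011). Their formula is proved in a different limit, in which $m/M\to0$ slowly.

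## 6 CONCLUSION

For dense random sketches, the dimension needed for discovery is set by the part of the background that no decoder can remove. We determined this dimension up to constants in Thm. 1, and to leading order in the sharp regime. The sharp decoder uses exhaustive search, and the hard instances use large strata. We leave open an efficient decoder with the optimal constant, and the constant for torus codewords when $\log M\asymp d$.

## A APPENDIX

| Result | Proof |
|---|---|
| Coarse estimator (Lem. 1) | App. A.2 |
| Decoder (Lem. 2) | App. A.3–A.4 |
| Upper bounds of Thm. 2 | App. A.5 |
| Lower bounds of Thms. 1–3 | App. A.3, A.6–A.7 |

### A.1 Conventions

Logarithms are natural. The letters $C$ and $c_1$ denote positive absolute constants that may change between uses. In the sharp regime, statements hold for all sufficiently late terms of the sequence, and constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on fixed parameters such as $\epsilon$.

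An entry $U$ of either codebook satisfies
$$\mathbb E\exp(\mathrm{Re}\,\bar Uv)\le e^{|v|^2/4}.\tag{1}$$
So for a fixed real $z$, Bernstein's inequality on $m$ rows gives
$$\mathbb P\big(\big|\|\Phi z\|_{\rm av}^2-\|z\|_2^2\big|>\epsilon\|z\|_2^2\big)\le2e^{-c_1\epsilon^2m}\qquad(0<\epsilon\le1).\tag{2}$$

### A.2 Proof of Lemma 1

We use the deviation inequality of Liaw et al. (2017). If $G$ has $m$ independent isotropic rows of bounded sub-Gaussian norm and $\mathcal T$ is bounded, then with probability at least $1-2e^{-u^2}$,
$$\sup_{z\in\mathcal T}\big|\|Gz\|_2-\sqrt m\|z\|_2\big|\le C\Big(\mathbb E\sup_{z\in\mathcal T}|\langle g,z\rangle|+u\sup_{z\in\mathcal T}\|z\|_2\Big),$$
where $g$ is a standard real Gaussian vector.

Suppose $\kappa<1$. Take $G=\sqrt2\,\mathrm{Re}\,\Phi$ on the first block, $\mathcal T=\{z:\|z\|_1\le2\}$ and $u^2=\log M$. Except with probability $Ke^{-c_1d}\le1/K$, every stratum also has $\|sZ_c\|_{\rm av}\le2s$. Optimality of $\tilde p_c$ then gives $\|G(\tilde p_c-p_c)\|_2\le Cs\sqrt m$. Hence $\|\tilde p_c-p_c\|_2\le C\sqrt\kappa$ for all $c$. If $\kappa\ge1$, this norm is at most 1.

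Given the first block, $\tilde T_c(x)-T_c(x)$ is an average of $m$ independent centered variables. Each is a centered product of sub-Gaussian variables, with sub-exponential norm at most $C\sqrt A(\|\tilde p_c-p_c\|_2+s)$. Bernstein's inequality at failure probability $2K^{-2}$ and a union bound over the $K(L+1)$ pairs finish the proof. □

### A.3 The information in one codeword

Call a finite sum $N=a_0Z+\sum_{i\ge1}a_iU_i$ a *background of coarseness $b$* if $\mathbb E|N|^2=1$ and $|a_i|\le b$ for $i\ge1$. Here the weights are real, $Z$ is standard complex Gaussian, the $U_i$ are distributed as codebook entries, and all are independent.

Let $V$ be an independent sum of $k$ codebook entries, divided by $\sqrt k$. Let $g$ and $\bar g$ be the densities of $N$ and $N+aV$, and put $\ell=g(N)/\bar g(N+aV)$.

**Lemma 4.**

*(i) If $k=1$ and $a,b\le1/4$, then $\mathbb E\ell\le1+Ca^2$.*

*(ii) Fix $k$ and $\theta\in(0,1/2]$. Then $\log\mathbb E\ell^\theta\le\theta(1+2\theta)\log(1+a^2)$. This holds always for Gaussian entries, and for torus entries once $a$ and $b$ are small enough in terms of $k$ and $\theta$.*

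*(iii) As $b\to0$, $\sup|g-\phi|\to0$, uniformly over backgrounds.*

*Proof.* For Gaussian entries $g=\phi$, and a Gaussian integral gives
$$\mathbb E\ell^\theta=(1+a^2)^\theta\Big(1-\frac{\theta^2a^2}{1+a^2}\Big)^{-1}\qquad(0<\theta\le1).$$
At $\theta=1$ this is $(1+a^2)^2$, which gives (i). For (ii), use $a^2/(1+a^2)\le\log(1+a^2)$ and $-\log(1-t)\le2t$ for $t\le1/4$. From now on the entries are torus, $b\le1/4$, and we identify $\mathbb C$ with $\mathbb R^2$.

**Smoothness.** The characteristic function of $N$ is $e^{-a_0^2|\zeta|^2/4}\prod_iJ_0(a_i|\zeta|)$. The Bessel function satisfies $|J_0(t)|\le(1+c_1t^2)^{-1/4}$ for some $c_1\le1$. Indeed, it is $1-t^2/4+O(t^4)$ near zero, has modulus below 1 elsewhere, and is $O(|t|^{-1/2})$.

Since $a_i^2\le1/16$, concavity of the logarithm bounds the $i$th factor by $(1+c_1|\zeta|^2/16)^{-4a_i^2}$. The Gaussian factor obeys the same bound with $i=0$. The product is therefore at most $(1+c_1|\zeta|^2/16)^{-4}$ in modulus. By Fourier inversion, $g$ and its derivatives up to order three are bounded by $C$. As $b\to0$ they converge uniformly to those of $\phi$, by dominated convergence. This proves (iii).

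**Decay.** Since $g$ is bounded and Lipschitz, it is at least $g(y)/2$ on a disc of radius $c_1g(y)\le1$ around $y$. So $g(y)^3\le C\,\mathbb P(|N|\ge|y|-1)$, and (1) gives $g(y)\le Ce^{-c_1|y|^2}$. Second differences with step $h\le1$ give
$$\|\nabla^2g(y)\|\le Ch^{-2}\sup_{|y'-y|\le1}g(y')+Ch.$$
Choosing $h$ to decay at a small Gaussian rate shows that the Hessian has Gaussian decay too.

Let $F(y)=Ce^{-c_1|y|^2}$ bound both $g$ and $\|\nabla^2g\|$ on the unit disc around $y$. Following Glaeser (1963), expand $g$ along $-\nabla g(y)$ with step $h=\sqrt{g(y)/F(y)}$. This gives $0\le g-h|\nabla g|+Fh^2/2$, so $|\nabla g|\le\frac32\sqrt{gF}$. The bound also holds at zeros of $g$, where $\nabla g=0$. Thus $\sqrt g$ has Lipschitz constant at most $Ce^{-c_1|y|^2}$ on the unit disc around $y$.

**Moments.** Suppose $a\sqrt k\le1$. Put $r=g(y-aV)/\bar g(y)$, which has mean 1 over $V$. Let $H,H'$ be independent copies of $\sqrt{g(y-aV)}$. We have $\mathrm{Var}(H^2)=\frac12\mathbb E(H-H')^2(H+H')^2$ and $\mathbb E(H+H')^2\le4\bar g(y)$. Hence, wherever $\bar g>0$,
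$$\bar g(y)\,\mathbb E_V(r-1)^2\le Cka^2e^{-c_1|y|^2}.\tag{3}$$
The left side integrates to $\mathbb E\ell-1$, which proves (i).

For (ii), write $\mathbb E\ell^\theta-1=\int\bar g\,\mathbb E_V\psi(r)\,dy$, where
$$0\le\psi(r):=r^{1+\theta}-1-(1+\theta)(r-1)\le\theta(r-1)^2.$$
As $a,b\to0$, for each fixed $y$ we have $(r-1)/a\to2\,y\cdot V$ uniformly in $V$. Also $\mathbb E(y\cdot V)^2=|y|^2/2$. By (3) and dominated convergence,
$$\frac{\mathbb E\ell^\theta-1}{a^2}\to\theta(1+\theta)\int|y|^2\phi(y)\,dy=\theta(1+\theta)<\theta(1+2\theta).\qquad\square$$

### A.4 Proof of Lemma 2

The next lemma shows that geometric weights are the worst case.

**Lemma 5.** *Let $\|p\|_1\le1$, and let $E_k$ be the sum of squares left after deleting the $k$ entries largest in modulus. For $\lambda>0$ and an integer $k_0\ge0$,*
$$E:=\min_{0\le k\le k_0}E_ke^{\lambda k}\le\frac{\tanh(\lambda/4)}{(1-e^{-\lambda(k_0+1)/2})^2}.$$

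*Proof.* Assume $E>0$. Let $x_1\ge x_2\ge\cdots$ be the moduli of the nonzero entries, of which there are more than $k_0$. Define $u_i\ge0$ by $u_i^2=E(1-e^{-\lambda})e^{-\lambda(i-1)}$ for $i\le k_0+1$, and $u_i=0$ afterwards. Every tail sum of $u_i^2-x_i^2$ is nonpositive. Moreover $u_i-x_i\le(u_i^2-x_i^2)/(2x_i)$, and $1/x_i$ is nondecreasing. Summation by parts gives
$$1\ge\sum_ix_i\ge\sum_iu_i=\sqrt{E\coth(\lambda/4)}\,\big(1-e^{-\lambda(k_0+1)/2}\big).\qquad\square$$

Write $y=\Phi p+\xi$. Split the rows into a first block of size $m_1=\lfloor(1-\epsilon)m\rfloor$ and a second block holding the rest. Set
$$\lambda=\frac{(1+\epsilon)\log M}{m_1}\le(1+C\epsilon)\kappa,\qquad k_0=\Big\lfloor\frac{2\log(1/\epsilon)}\lambda\Big\rfloor.$$
Then $e^{\lambda k_0}\le\epsilon^{-2}$ and $k_0\log d=o(d)$.

A *grid vector* has entries in $[-1,1]$ that are multiples of $1/d$. At most $(2Md)^k$ grid vectors $z$ have support size $|z|_0=k$.

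**Step 1 (choosing a support).** On the first block, let $z_1$ minimize $\|y-\Phi z\|_{\rm av}^2e^{\lambda|z|_0}$ over grid vectors with $|z|_0\le k_0$. Let $\Psi(z)$ be the same objective with $\Phi p$ in place of $y$. The square roots of the two objectives differ by at most $2\epsilon\sqrt\omega$.

Take $k$ attaining the minimum in Lem. 5, and round the $k$ largest entries of $p$ to the grid. Rounding adds squared error at most $k_0/d^2=o(\omega)$. Comparing $z_1$ with this candidate and using (2), we get
$$\Psi(z_1)\le(1+C\epsilon)\omega\tag{4}$$
except with probability $e^{-\Omega(d)}$.

**Step 2 (the support misses little).** Put $b=\kappa^{2/3}$ for the torus codebook and $b=1$ for the Gaussian one. Let $H=\{\sigma:1/d\le|p_\sigma|\le b\}$, so $|H|\le d$. For $S\subseteq H$, write $v_S=\|p_{H\setminus S}\|_2^2$.

Consider the $e^{o(d)}$ sets $S$ with $|S|\le k_0$ and $v_S\ge\omega$. For each, $X_S=\Phi p_{H\setminus S}/\sqrt{v_S}$ has i.i.d. coordinates with some density $g$. In the torus case their coarseness is at most $b/\sqrt\omega\to0$. So in both cases $g\to\phi$ uniformly, and hence in $L^1$.

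Since $\int\phi\log\phi=-\log(\pi e)$, we can fix $\nu>0$ with $\int\phi\log(\phi+\nu)\le-\log(\pi e)+\epsilon/8$. Eventually $g\le\phi+\nu$. Apply Hoeffding's inequality to the bounded function $\log(\phi+\nu)$. Except with probability $e^{-\Omega(d)}$, every $X_S$ is *typical*, meaning that
$$\prod_{j\le m_1}g(X_{S,j})\le(\pi e)^{-m_1}e^{\epsilon m_1/2}.$$
A ball $\{X:\|X-w\|_{\rm av}^2\le t\}$ in $\mathbb C^{m_1}$ has volume $(\pi m_1t)^{m_1}/m_1!\le(\pi et)^{m_1}$. So $X_S$ is typical and lies in a given such ball with probability at most $(te^{\epsilon/2})^{m_1}$.

Fix a grid vector $z$ with $H\cap\operatorname{supp}z=S$, and condition on the columns outside $H\setminus S$. The event $\Psi(z)<(1-\epsilon)v_S$ puts $X_S$ in a fixed ball with $t=(1-\epsilon)e^{-\lambda|z|_0}$. Together with typicality, it has probability at most
$$e^{-\epsilon m_1/2}M^{-(1+\epsilon)|z|_0}.$$
Summing over $z$ gives $e^{-\Omega(d)}$, because $2d\le M^\epsilon/2$. By (4), the set $S_1=H\cap\operatorname{supp}z_1$ therefore satisfies $v_{S_1}\le(1+C\epsilon)\omega$.

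**Step 3 (refitting).** At most $h$ entries of $p$ exceed $b$ in modulus, where $h=\lfloor\kappa^{-2/3}\rfloor$ for the torus codebook and $h=0$ for the Gaussian one. Let $\mathcal Z$ be the set of grid vectors supported on $\operatorname{supp}z_1$ and at most $h$ further labels. Then
$$|\mathcal Z|\le(2d+1)^{k_0}(2Md+1)^h=e^{o(d)}.$$
Entries below $1/d$ in modulus have total energy at most $1/d$. So some $z\in\mathcal Z$ has
$$\|p-z\|_2^2\le v_{S_1}+1/d+(k_0+h)/d^2\le(1+C\epsilon)\omega.$$

Output the $\hat p\in\mathcal Z$ that minimizes $\|y-\Phi z\|_{\rm av}$ on the second block. That block is independent of $\mathcal Z$, so the norm comparison in (2) holds for all $p-z$ with $z\in\mathcal Z$, except with probability $e^{-\Omega(d)}$. On this block $\|\xi\|_{\rm av}^2\le\epsilon^3\omega$. The triangle inequality gives the lemma. □

### A.5 Upper bounds of Theorem 2

We have $I/d\asymp\beta^2/\kappa$. Since $K\le M$, we also have $I/d=O(\kappa)$. Multiplying these gives $I/d=O(\beta)$, so
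$$\log K=o(d),\qquad\beta^2=o(\omega).$$
Moreover $\beta^2\asymp\log K\log M/d^2$, so $s=O(\beta)$ and the error bound of Lem. 1 is $\eta=O(\beta)$.

On the event of Lem. 1, the coarse test accepts every pair with $T_c(x)\ge\beta+2\eta$ and no pair with $T_c(x)<\beta$. It remains to analyze the fine test for a pair with $T:=T_c(x)=O(\beta)$.

Write $p_c=p^++p^0$, where $p^+$ is the part on $\Sigma_x$. Define $r_j=(\Phi(p^0-\hat p_f))_j$ for $j$ in fold $f$. Then $\hat T_c(x)=X_1+X_2$, where
$$X_1=\tfrac1d\mathrm{Re}\langle P_x,\Phi p^++sZ_c\rangle,\qquad X_2=\tfrac1d\mathrm{Re}\langle P_x,r\rangle .$$
By Bernstein's inequality, $|X_1-T|\le\epsilon\beta/2$ except with probability $e^{-\Omega(d)}$.

The decoders see $\Phi p^0$ plus noise that is independent of the columns they use. This noise meets the bound of Lem. 2 except with probability $e^{-\Omega(d)}$. Each $\hat p_f$ is independent of the rows in $f$. By Lem. 2 and (2), except with probability $e^{-\Omega(d)}$,
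$$\max_f\|p^0-\hat p_f\|_2^2\le(1+C\epsilon)\omega,\qquad\|r\|_{\rm av}^2\le(1+C\epsilon)\omega .\tag{5}$$

**Pairs with $T\ge\beta$.** Given the other rows, a fold's contribution to $X_2$ has mean zero and variance at most $A\|p^0-\hat p_f\|_2^2/d$. When $\hat p_f$ meets the bound in (5), this is $O(\beta^2/I)=o(\beta^2)$. The number of folds is fixed, so Chebyshev's inequality gives $|X_2|\le\epsilon\beta/2$ with probability $1-o(1)$. The pair is then accepted.

**Pairs with $T<\gamma\beta$.** Set $\gamma=\epsilon^3/\sqrt{8A}$. Up to probability $e^{-\Omega(d)}$, acceptance by the fine test implies the event $\mathcal E$ that
$$X_2\ge(1-2\epsilon)\beta,\qquad\|r\|_{\rm av}^2\le(1+C\epsilon)\omega,\qquad\|\Phi p^+\|_{\rm av}^2\le2\gamma^2\beta^2.$$

Let $\mathbb P_0$ be the experiment in which the decoders receive $Y'-\Phi p^+$ instead of $Y'$. Under $\mathbb P_0$, the vector $r$ is independent of $P_x$. By (1),
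$$\mathbb P_0(X_2\ge t\mid r)\le\exp\Big(-\frac{dt^2}{A\|r\|_{\rm av}^2}\Big),\qquad\text{so}\qquad\mathbb P_0(\mathcal E)\le e^{-(1-C\epsilon)I}.$$

Given $\Phi$ and $Z_c$, the two experiments differ by a shift $\Phi p^+$ of Gaussian noise with variance $u=\epsilon^4\omega/4$. The $n$th moment of their likelihood ratio under $\mathbb P_0$ is $\exp(n(n-1)\|\Phi p^+\|_2^2/u)$. Hölder's inequality with $n=1/\epsilon$ gives
$$\mathbb P(\mathcal E)\le\mathbb P_0(\mathcal E)^{1-\epsilon}\exp(8A\gamma^2\epsilon^{-5}I)\le e^{-(1-C\epsilon)I}.$$

The fine test therefore accepts at most $K^{1-(1-C\epsilon)\iota+o(1)}$ such pairs in expectation. If $\iota>1$, choose $\epsilon$ small and $B=1$. If $\iota<1$, choose $B=\lceil K^{1-\iota+(C+1)\epsilon}\rceil$ with $\epsilon$ arbitrarily small. Markov's inequality and Lem. 3 give failure probability at most $\delta/2+o(1)$. □

### A.6 Lower bounds: setting and two tools

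**Definition 2** (Geometric ensemble). Fix $\mu>0$ with $\rho=e^{-\mu/2}$ rational, and let $J=\lceil\frac2\mu\log\frac2s\rceil$. Define weights summing to 1 by
$$w_j=\frac\beta A\quad(j\le A),\qquad w_{A+i}=\frac{(1-\beta)(1-\rho)}{1-\rho^J}\,\rho^{i-1}\quad(1\le i\le J).$$
The task has $A$ feasible labels, all of quality 1. From the other labels form $A+J$ disjoint pools of size $M'=\lfloor(M-A)/(A+J)\rfloor$.

A *decoy* stratum gives weight $w_j$ to a uniformly random label $\sigma_j$ of pool $j$, independently for each $j$. The *carrier* is built in the same way, except that its first $A$ labels are the feasible ones. One uniformly random stratum is the carrier, and the others are independent decoys.

The weights are rational, so all strata can be given a common size. With $q=\beta/K$, success requires contacting the carrier.

Let $U_j$ be fresh codewords, independent of $\Phi$. Define
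$$N_j=sZ+\sum_{i>j}w_iU_i,\qquad\Lambda_j=\frac{g_j(N_j)}{g_{j-1}(N_{j-1})},\qquad\Lambda=\prod_{j\le A}\Lambda_j=\frac{g_A(N_A)}{g_0(N_0)},$$
where $g_j$ is the density of $N_j$ on $\mathbb C^d$. Let $v_j$ be the variance of a coordinate of $N_j$.

Since $\rho^J\le s/2$, continuing the geometric weights forever would add energy at most $s^2$. Consequently
$$\frac{w_j^2}{v_j}\le e^\mu-1\quad(j>A),\qquad v_A\ge v:=(1-\beta)^2\tanh\frac\mu4 .\tag{6}$$
We will arrange that
$$\beta^2/(Av)\le\mu.\tag{7}$$
Each $\Lambda_j$ is then a product of $d$ independent copies of the ratio $\ell$ of Lem. 4, with $k=1$ and $a^2=w_j^2/v_j$. Both $a^2$ and $b^2$ are at most $e^\mu-1$.

For $\Gamma>0$, put
$$\Delta=\sum_{j=1}^{A+J}\Big(\mathbb P(\Lambda_j>\Gamma)+\sqrt{\Gamma/M'}\Big).$$

**Lemma 6** (Soft covering). *For every $j\ge0$, the laws of $(\Phi,\ sZ+\sum_{i>j}w_it_{\sigma_i})$ and $(\Phi,N_j)$ are within total variation distance $\Delta$.*

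*Proof.* Given $\Phi$, the density of $w_it_{\sigma_i}+N_i$ at $y$ is $g_{i-1}(y)$ times the average, over pool $i$, of
$$r_\sigma(y)=g_i(y-w_it_\sigma)/g_{i-1}(y).$$
For fixed $y$ these $M'$ variables are i.i.d. with mean 1. Truncate them at $\Gamma$. The truncated variables have variance at most $\Gamma$, so
$$\mathbb E\Big|\frac1{M'}\sum_\sigma r_\sigma(y)-1\Big|\le\sqrt{\Gamma/M'}+2\,\mathbb E\big[r_\sigma(y)\mathbf 1\{r_\sigma(y)>\Gamma\}\big].$$
Integrated against $g_{i-1}$, the last expectation becomes $\mathbb P(\Lambda_i>\Gamma)$. So $(\Phi,w_it_{\sigma_i}+N_i)$ and $(\Phi,N_{i-1})$ are within the $i$th term of $\Delta$.

Replace the codewords by fresh ones in the order $i=A+J,\dots,j+1$. Adding the layers not yet replaced applies the same random map to both laws, so it cannot increase their distance. The triangle inequality finishes the proof. □

**Lemma 7** (Contact bound). *For every coordinator, integer $B\ge1$ and $\Gamma'>0$, the carrier is among the first $B$ strata contacted with probability at most*
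$$3\Delta+\mathbb P(\Lambda>\Gamma')+2\Gamma'B/K.$$

*Proof.* Given $\Phi$ and the summaries, draw a fictitious membership for every stratum from the conditional law of a decoy with that summary. Run the coordinator against these memberships, and let $\mathcal L$ be the first $B$ strata it contacts. True decoys get the correct conditional law. So this run can be coupled to agree with the real one until the carrier is contacted. It suffices to bound the probability that the carrier lies in $\mathcal L$, which is a randomized function of $(\Phi,Y_1,\dots,Y_K)$.

Let $W$ be $\beta/A$ times the sum of the feasible codewords. By Lem. 6, at cost $\Delta$ we may replace the carrier's summary by $Y=W+N_A$. This $Y$ has density $g_0$ and is independent of the infeasible codewords. Given all of $\Phi$, its density is $g_A(y-W)$.

Let $f_\Phi$ be the density of a decoy's summary given $\Phi$. It depends only on the infeasible codewords. By Lem. 6,
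$$\mathbb P\big(g_0(Y)>2f_\Phi(Y)\big)\le2\,\mathbb E\int(g_0-f_\Phi)_+\le2\Delta.$$
Also, $g_A(Y-W)/g_0(Y)$ has the law of $\Lambda$. So outside an event of probability $2\Delta+\mathbb P(\Lambda>\Gamma')$, we have $g_A(Y-W)\le2\Gamma'f_\Phi(Y)$.

Where this inequality holds, the joint law is at most $2\Gamma'$ times the law in which all $K$ summaries come from decoys. Under that law $\mathcal L$ is independent of the carrier's index, and contains it with probability at most $B/K$. □

If this bound is at most $(1-\delta)/2$, a successful coordinator contacts more than $B$ strata with probability at least $(1-\delta)/2$. On some population of the ensemble, its expected number of queried strata is then at least $(1-\delta)B/2$.

### A.7 Proofs of the lower bounds

**Theorem 1(b).** Let $c_0$ be a small absolute constant. Choose $\mu$ between $\frac12c_0\min\{1,\kappa\}$ and $c_0\min\{1,\kappa\}$. For small $\beta_0$ we have $v\ge\mu/8$. The hypothesis on $d$ gives $d/\min\{1,\kappa\}\le c_\star D$, so
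$$\frac{d\beta^2}{Av}\le\frac{16c_\star}{c_0}\log K.\tag{8}$$
If $\kappa\le1$, then (8) and $K\le M$ imply (7) once $c_\star\le c_0^2/32$. If $\kappa>1$, then (7) holds once $\beta_0^2\le c_0^2/32$.

By Lem. 4(i), $\mathbb E\Lambda_j\le e^{Cd\mu}\le M^{1/10}$ for small $c_0$. Also $d\le\sqrt{D\log M}\le(A/\beta)\log M$, so $1/\mu=O(M^{1/100})$. Thus $A+J=O(M^{1/50})$ and $M'\ge M^{1/2}$. Taking $\Gamma=M^{3/10}$ and using Markov's inequality gives $\Delta=O(M^{-2/25})$.

By Jensen's inequality, Lem. 4(i) and (8),
$$\mathbb E\log\Lambda\le\sum_{j\le A}\log\mathbb E\Lambda_j\le A\cdot Cd\,\frac{(\beta/A)^2}{v}\le Cc_\star\log K.$$
Since $\mathbb E\Lambda^{-1}=1$, the negative part of $\log\Lambda$ has mean at most 1. Hence
$$\mathbb P(\Lambda>\sqrt K)\le2Cc_\star+2/\log K.$$
Apply Lem. 7 with $\Gamma'=\sqrt K$ and $B=\lfloor K^{1/3}\rfloor$. Its bound is at most $(1-\delta)/2$ when $c_\star$ is small and $K_0$ is large. □

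**Theorem 2(b).** Fix a small $\theta>0$ and choose $\mu/\kappa\in[1-5\theta,1-4\theta]$. Concavity of $\tanh$ and $\beta\to0$ give $v\ge(1-6\theta)\omega$. Thus
$$\frac{\beta^2}{Av}\le\frac{I}{(1-6\theta)d}\le\frac{\iota+o(1)}{1-6\theta}\,\kappa .$$
Since $\iota<1$, this implies (7) for small $\theta$.

Lem. 4(ii) applies, because $\mu\to0$ in the torus case. It gives
$$\mathbb E\Lambda_j^\theta\le e^{\theta(1+2\theta)\mu d}\le M^{\theta(1-2\theta)}.$$
With $\Gamma=M^{1-\theta}$ we get $\mathbb P(\Lambda_j>\Gamma)\le M^{-\theta^2}$. Since $J=M^{o(1)}$ and $M'=M^{1-o(1)}$, it follows that $\Delta=M^{-\Omega(1)}$.

Next apply Lem. 4(ii) with $k=A$ and $a^2=\beta^2/(Av_A)$. For small $\theta$ this gives $\mathbb E\Lambda^\theta\le e^{\theta(1+9\theta)I}$. With $\Gamma'=e^{(1+10\theta)I}$, we have $\mathbb P(\Lambda>\Gamma')\le e^{-\theta^2I}\to0$. The bound of Lem. 7 tends to zero for $B=\lfloor K^{1-\iota-11\theta}\rfloor$. Let $\theta\to0$. □

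**Theorem 3.** Use a single decoy built from the geometric weights alone, that is, with $A=0$ and $\beta=0$. Take $\mu$ and $\Gamma$ as in the preceding proof, so again $\Delta=M^{-\Omega(1)}$. By (6), the decoy's distribution $p$ satisfies $\|p\|_2^2\ge(1-5\theta)\omega-s^2$.

Projection onto the simplex cannot increase the error, so assume $\hat p$ is a probability vector. The list $\mathcal L=\{\sigma:\hat p_\sigma>1/d\}$ has at most $d$ elements.

Fix $j$. By Lem. 6, at cost $\Delta$ we may replace the noise and the layers after $j$ by $N_j$. The observation is then $\sum_{i<j}w_it_{\sigma_i}+Y'$, with $Y'=w_jt_{\sigma_j}+N_j$. Except with probability $\mathbb P(\Lambda_j>\Gamma)\le\Delta$, the conditional density of $Y'$ given $(\Phi,\sigma_1,\dots,\sigma_j)$, evaluated at $Y'$, is at most $\Gamma g_{j-1}(Y')$. If $Y'$ were drawn independently from $g_{j-1}$, then $\sigma_j$ would be independent of $\mathcal L$. Therefore
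$$\mathbb P(\sigma_j\in\mathcal L)\le2\Delta+\Gamma d/M'=M^{-\Omega(1)}\le1/d.$$
So $\mathbb E\hat p_{\sigma_j}\le2/d$ for every $j$, and
$$\mathbb E\|\hat p-p\|_2^2\ge\|p\|_2^2-2\sum_jw_j\,\mathbb E\hat p_{\sigma_j}\ge(1-5\theta)\omega-s^2-4/d.$$
The last two terms are $o(\omega)$. The worst-case risk is at least this average, and $\theta$ is arbitrarily small. □
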